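\documentclass{article}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{On the a priori measure of sequences random with respect to
a parameter: a counting proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of V'yugin's theorem on computable families of
probability distributions $P_\theta$ with an effectively strictly
consistent estimator: the $P_\theta$-random sequences have positive
a priori measure exactly when $\theta$ is computable. The proof
counts the parameters whose distributions overlap a computable
truncation of the universal semimeasure. It requires neither a
computable estimator nor a rate of convergence. We also give a short
self-contained proof of his second theorem, that a probabilistic
machine can generate Bernoulli sequences with a non-stochastic
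parameter.
\end{abstract}

\section{Introduction}

We consider the question of which sequences, random with respect to a
member of a parametric family $P_\theta$, can be produced by a
probabilistic machine.

Denote by $I_\theta$ the set of $P_\theta$-random sequences and by
$\bar M$ Levin's a priori measure. V'yugin~\cite[Theorem~1]{Vyu08}
proved that if the family is computable and has an effectively
strictly consistent estimator, then $\bar M(I_\theta)>0$ holds for the
computable $\theta$ and for no others. The Bernoulli case goes back
to~\cite{Vyu83}. His proof uses two Martin-L\"of tests, a
Radon--Nikodym derivative, and a majority vote inside a set where
$I_\theta$ has high density.

The shortest route that we can assemble from the literature has three
parts. A test built from the rate of convergence shows that each
sequence in $I_\theta$ computes $\theta$ (see
Kjos-Hanssen~\cite{KH10} for the Bernoulli family, and
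also~\cite{BGHRS}). The universal semimeasure is represented as the
output distribution of a machine~\cite{ZvL70}. Finally, one applies
the theorem of de Leeuw et al.~\cite{LMSS} and Sacks~\cite{Sac63}
that a sequence computable from a set of oracles of positive measure
is computable. Porter~\cite[Theorem~4.3]{Por19} combines the first and
third parts in a related problem.

The proof of Theorem~\ref{fixed} below uses none of these three parts.
If $\bar M(I_\theta)>0$, then $P_\theta$ shares a fixed amount of mass
with the universal semimeasure at every level of the binary tree.
This remains true when the semimeasure is cut down to a computable
function. Different parameters use different parts of the mass, so
only finitely many of them have this property. They form an
effectively closed set and are therefore computable. The estimator
enters only in the count, which is why all effectivity assumptions on
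it can be dropped. We keep one device from the majority arguments
of~\cite{LMSS,Sac63,Vyu08}: waiting until an enumerated mass exceeds a
fixed rational number.

Theorem~\ref{nonst} is the other main result of~\cite{Vyu08}: with
probability close to $1$, a machine can generate a $P_\theta$-random
sequence whose parameter is not random for any computable measure.
It rests on Theorem~\ref{param}, which V'yugin~\cite{Vyu82,Vyu08}
proved using network flows. As H\"olzl and Porter~\cite{HP19} point
out, there is another way. A $1$-generic sequence can be generated
probabilistically (Kurtz~\cite{Kur81}, Kautz~\cite{Kau91}), and it
computes no Martin-L\"of random sequence (Demuth and
Ku\v{c}era~\cite{DK87}). The Levin--Kautz conversion
theorem~\cite{ZvL70,Kau91} then extends this to all computable
measures. Appendix~\ref{app} follows this known plan, using the
``fireworks'' idea as presented in~\cite{RS13,BP14}, and shortens it
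in two places. A coin of constant bias replaces the counters and their
random bounds, and a direct argument for an arbitrary computable
measure removes the conversion theorem.

The only result on randomness that we use without proof is the
existence of universal semimeasures, which is needed to state the
theorems.

\section{Preliminaries}

Our notation follows~\cite{Vyu08}. The sets of finite and of infinite
binary sequences are $\Xi$ and $\Omega$. The length of $x$ is $l(x)$,
the prefix relation is $\subseteq$, and $\omega^n$ is the prefix of
$\omega$ of length $n$. The sets
$\Gamma_x=\{\omega\in\Omega:x\subseteq\omega\}$ are called intervals.

A \emph{semimeasure} is a function $Q:\Xi\to[0,1]$ with
$Q(x0)+Q(x1)\le Q(x)$. Its sum over any set of pairwise incomparable
sequences is at most $1$. We fix a \emph{universal} semimeasure $M$
(see~\cite{ZvL70}): it is lower semicomputable, and each lower
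semicomputable semimeasure is at most $cM$ for some constant $c$.
The \emph{a priori measure} $\bar M$ is the largest Borel measure on
$\Omega$ such that $\bar M(\Gamma_x)\le M(x)$ for all $x$.
For a probability measure $P$ we write $P(x)=P(\Gamma_x)$.

A \emph{computable operation} is a computable map $F:\Xi\to\Xi$ that
preserves $\subseteq$. For $\alpha\in\Omega$, the finite or infinite
sequence $F(\alpha)$ is the limit of the $F(\alpha^n)$.
A \emph{probabilistic machine} applies such an operation to a sequence
of fair coin tosses. The probability that its output extends $x$ is a
lower semicomputable semimeasure. By the maximality of $\bar M$, there
is thus a constant $c$ such that
\begin{equation}\label{machine}
\Pr\{F(\alpha)\in A\}\le c\bar M(A)
\end{equation}
for all measurable $A\subseteq\Omega$. We take all measures to be
completed.

A parameter $\theta\in[0,1]$ is given by a binary expansion, which we
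denote by the same letter. A family of probability measures $P_\theta$
is \emph{computable} if one algorithm, with any $\theta\in\Omega$ as
an oracle, computes $P_\theta(x)$ to any required precision. Let
$M_\theta$ be the universal semimeasure relative to the oracle
$\theta$. In particular, $M$ is at most a constant multiple of
$M_\theta$. As in~\cite{Vyu08}, Martin-L\"of randomness is defined by
Levin's criterion~\cite{Lev73}:
\[
I_\theta=\{\omega\in\Omega:\exists c\ \forall n\quad
M_\theta(\omega^n)\le cP_\theta(\omega^n)\}.
\]
We have $P_\theta(I_\theta)=1$, because the minimal $x$ with
$M_\theta(x)>cP_\theta(x)$ are pairwise incomparable and so have total
$P_\theta$-probability at most $1/c$. Similarly, $\omega$ is random
for a computable probability measure $P$ if
$M(\omega^n)\le cP(\omega^n)$ for some $c$ and all $n$.

A subset of $\Omega$ is \emph{effectively closed} if its complement is
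the union of a recursively enumerable set of intervals. The next fact
is classical.

\begin{lemma}\label{finite}
All elements of a finite effectively closed set $T$ are computable.
\end{lemma}
{\it Proof}. Let $T\cap\Gamma_z=\{\theta\}$. Given $n\ge l(z)$,
enumerate the complement of $T$ until it covers all but one of the
intervals $\Gamma_x$ with $z\subseteq x$ and $l(x)=n$. By compactness
this happens at a finite step, and the remaining $x$ is $\theta^n$.
$\triangle$

\section{Randomness with respect to a fixed parameter}

Call an arbitrary function $\hat\theta:\Xi\to[0,1]$ a
\emph{consistent estimator} for the family if, for every parameter $t$
and every $\epsilon>0$,
\begin{equation}\label{cons}
\lim_{n\to\infty}
P_t\{\omega:|\hat\theta(\omega^n)-t|>\epsilon\}=0.
\end{equation}
For the Bernoulli family, the frequency of ones is such an estimator.
The effective strict consistency assumed in~\cite{Vyu08} is a stronger
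condition: it asks for almost sure convergence at a computable rate
that does not depend on $t$. Hence the following statement contains
Theorem~1 of~\cite{Vyu08}.

\begin{theorem}\label{fixed}
Let $P_\theta$ be a computable family with a consistent estimator.
A parameter $\theta$ satisfies $\bar M(I_\theta)>0$ if and only if it
is computable.
\end{theorem}
{\it Proof}. For a computable $\theta$, universality gives
$P_\theta\le cM$ for some $c$. Hence
$1=P_\theta(I_\theta)\le c\bar M(I_\theta)$.

Now let $\bar M(I_\theta)>0$. Define the \emph{overlap} of two
nonnegative functions at level $n$ by
\[
S_n(f,g)=\sum_{l(x)=n}\min\{f(x),g(x)\}.
\]
The sets
$A_c=\{\omega:\forall n\ M(\omega^n)\le cP_\theta(\omega^n)\}$,
$c=1,2,\dots$, cover $I_\theta$. We can therefore fix $c$ and a
rational $\delta>0$ with $\bar M(A_c)\ge 2c\delta$. If $\Gamma_x$
meets $A_c$, then
$\min\{M(x),P_\theta(x)\}\ge M(x)/c\ge\bar M(\Gamma_x)/c$.
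Summing over such $x$ of length $n$, we get
\begin{equation}\label{overlap}
S_n(M,P_\theta)\ge 2\delta\quad\text{for all }n.
\end{equation}

Next we replace $M$ by a computable function. The totals
$s_n=\sum_{l(x)=n}M(x)$ do not increase, so they converge. Fix a
rational $r$ and an integer $n_0$ such that $r<s_n<r+\delta$ for all
$n\ge n_0$. Given $n\ge n_0$, approximate the numbers $M(x)$,
$l(x)=n$, from below by nonnegative rationals until the sum of the
approximations exceeds $r$. Denote these approximations by $m(x)$.
The function $m$ is computable, $m\le M$, and
$\sum_{l(x)=n}(M(x)-m(x))<\delta$. By~(\ref{overlap}), $\theta$
belongs to the set
\[
T=\{t\in\Omega: S_n(m,P_t)\ge\delta\text{ for all }n\ge n_0\}.
\]
This set is effectively closed, since a true inequality
$S_n(m,P_t)<\delta$ can be verified from finitely many bits of $t$.

It remains to count. Let $t_1,\dots,t_k\in T$ represent distinct real
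numbers, and let $U_1,\dots,U_k$ be disjoint neighbourhoods of these
numbers. By~(\ref{cons}), there is an $n\ge n_0$ for which the
disjoint sets $X_i=\{x:l(x)=n,\ \hat\theta(x)\in U_i\}$ satisfy
$\sum_{x\in X_i}P_{t_i}(x)\ge 1-\delta/2$ for $i=1,\dots,k$.
Bounding the minimum by $m$ on $X_i$ and by $P_{t_i}$ elsewhere, we
obtain
\[
\delta\le S_n(m,P_{t_i})\le\sum_{x\in X_i}m(x)+\frac{\delta}{2}.
\]
The sum of $m$ over level $n$ is at most $1$, so $k\le 2/\delta$.
A real number has at most two binary expansions. Thus $T$ is finite,
and $\theta$ is computable by Lemma~\ref{finite}. $\triangle$

\medskip
The estimator served only to supply the sets $X_i$. The theorem
therefore holds for every computable family in which distinct real
parameters give mutually singular measures. In that case choose
disjoint compact sets $K_i$ with $P_{t_i}(K_i)\ge 1-\delta/2$, and put
$X_i=\{\omega^n:\omega\in K_i\}$ for a sufficiently large $n$.

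\section{Randomness with respect to non-stochastic parameters}

By Theorem~\ref{fixed}, a machine cannot aim at one noncomputable
parameter. It can, however, generate its own parameter, and this
parameter need not be random for any computable prior.

A sequence is \emph{stochastic} if it is random for some computable
probability measure. For infinite sequences, $\beta\le_T\theta$ means
that $\beta=F(\theta)$ for a computable operation $F$. Put
\[
\mathcal N=\{\theta\in\Omega:\theta\text{ is noncomputable and every
stochastic }\beta\le_T\theta\text{ is computable}\}.
\]
No element of $\mathcal N$ is stochastic or Turing equivalent to a
stochastic sequence.

This is the intended meaning of the set $Cl(\mathcal S)^c$
of~\cite{Vyu08}; compare~\cite[Theorem~1.1]{HP19}. The definition
printed in~\cite{Vyu08} forbids all stochastic $\beta\le_T\theta$.
Read literally, it gives the empty set, since a computable sequence is
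stochastic and is reducible to every $\theta$. The exception for
computable $\beta$ is thus necessary.

\begin{theorem}\label{param}
For each $\epsilon>0$ there is a probabilistic machine whose output
belongs to $\mathcal N$ with probability greater than $1-\epsilon$.
\end{theorem}
The proof is in Appendix~\ref{app}. We deduce the following statement,
whose Bernoulli case is Theorem~4 of~\cite{Vyu08}.

\begin{theorem}\label{nonst}
Let $P_\theta$ be a computable family and let
$A=\bigcup_{\theta\in\mathcal N}I_\theta$. For each $\epsilon>0$, some
probabilistic machine outputs an element of $A$ with probability
greater than $1-\epsilon$. In particular, $\bar M(A)>0$.
\end{theorem}
{\it Proof}. The set $A$ is a projection of the Borel set
$\{(\theta,\omega):\theta\in\mathcal N,\ \omega\in I_\theta\}$, so it
is measurable. Split the coin tosses into independent streams. The
first drives the machine of Theorem~\ref{param}, whose output we call
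$\theta$. The others are the digits of uniformly distributed numbers
$u_0,u_1,\ldots\in[0,1]$. Having printed a sequence $x$ of length $n$,
generate further bits of $\theta$ and $u_n$ until one of the
inequalities
\[
u_nP_\theta(x)<P_\theta(x1),\qquad u_nP_\theta(x)>P_\theta(x1)
\]
is verified. Print $1$ in the first case and $0$ in the second. (For
the Bernoulli family, this just compares $u_n$ with $\theta$.)

Condition on an infinite $\theta$. If $P_\theta(x)>0$, then the next
bit is almost surely printed, and it equals $b$ with probability
$P_\theta(xb)/P_\theta(x)$. So the output has distribution $P_\theta$
and lies in $I_\theta$ almost surely. Fubini's theorem gives the first
assertion, and~(\ref{machine}) gives the second. $\triangle$

\appendix

\section{Proof of Theorem~\ref{param}}\label{app}

Let $\varphi_1,\varphi_2,\dots$ be an effective list of the partial
computable functions from $\Xi$ to $\Xi$. Call $\theta\in\Omega$
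\emph{generic} if for every $i$ it has a prefix $x$ such that
\begin{equation}\label{gen}
\varphi_i(x)\text{ is undefined}\quad\text{or}\quad
x\varphi_i(x)\subseteq\theta .
\end{equation}
This is one of the usual forms of $1$-genericity. The theorem follows
from the next two lemmas, whose sources were given in the
Introduction.

\begin{lemma}\label{make}
For each $\epsilon>0$, some probabilistic machine outputs a generic
sequence with probability greater than $1-\epsilon$.
\end{lemma}
{\it Proof}. Put $p_i=2^{-i-k}$, where $k$ is so large that
$\sum_ip_i<\epsilon/2$. Fix a computable sequence $i(1),i(2),\dots$ in
which every index occurs infinitely often.

{\bf Construction.} The output is initially empty. At stage $s$, let
$i=i(s)$, let $x$ be the current output, and toss a coin that shows
heads with probability $p_i$. If $\varphi_i$ has been called before
and its latest call does not halt within $s$ steps, go to the next
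stage. Otherwise \emph{call} $\varphi_i$ on $x$. On heads, wait for
the value $\varphi_i(x)$ and append it to the output. On tails, go to
the next stage without waiting.

The machine hangs only if a divergent call gets heads. Let $D_s$ be
the event that stage $s$ is reached and makes a divergent call. This
event depends only on the earlier tosses. After a divergent call, the
same index is never called again, so the events $D_s$ with $i(s)=i$
are disjoint. The probability of hanging is therefore
\[
\sum_ip_i\sum_{s:\,i(s)=i}\Pr(D_s)\le\sum_ip_i<\epsilon/2 .
\]

The probability that $\varphi_i$ is called at least $j$ times and its
first $j$ calls all get tails is at most $(1-p_i)^j$. So, almost
surely, each index that is called infinitely often has a call with
heads. Consider a run that has this property and does not hang. For
each $i$, either some call of $\varphi_i$ diverges, or $\varphi_i$ is
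called infinitely often and one of its values is appended. In both
cases the output satisfies~(\ref{gen}). The constant functions with
values $0^n$ show that the output is infinite. $\triangle$

\begin{lemma}\label{inN}
Every generic sequence belongs to $\mathcal N$.
\end{lemma}
{\it Proof}. A computable $\theta$ violates~(\ref{gen}) for the
function $x\mapsto 1-\theta_{l(x)+1}$, so it is not generic.

Let $\theta$ be generic, and let $\beta=F(\theta)$ be random for a
computable probability measure $P$. Fix an integer $c$ such that
$M(z)\le cP(z)$ for all prefixes $z$ of $\beta$. Let $\varphi(x)$ be
the first $y$ found by enumeration such that $M(F(xy))>cP(F(xy))$. By
the choice of $c$, the second alternative in~(\ref{gen}) is impossible
for $\varphi$. Hence $\theta$ has a prefix $x$ such that
\begin{equation}\label{all}
M(F(xy))\le cP(F(xy))\quad\text{for all }y\in\Xi .
\end{equation}

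Suppose that $P(\beta^n)\to0$. Then for each $j\ge1$ we can
effectively find a sequence $z_j$ of the form $F(xy)$ with
$P(z_j)<4^{-j}$. The function
$z\mapsto\sum_{j:\,z\subseteq z_j}2^{-j}$ is a lower semicomputable
semimeasure. By universality and~(\ref{all}), there is a constant $c'$
with $2^{-j}\le c'M(z_j)\le c'c\,4^{-j}$ for all $j$, which is
impossible.

So, for some rational $r>0$, the sequence $\beta$ lies in the set
$\{\omega:\forall n\ P(\omega^n)\ge r\}$. This set is effectively
closed and has at most $1/r$ elements. By Lemma~\ref{finite}, $\beta$
is computable. This proves the lemma and Theorem~\ref{param}.
$\triangle$

\medskip
Theorem~3 of~\cite{Vyu08} is stated in terms of the support
$E_Q=\{\theta:\forall n\ Q(\theta^n)>0\}$ of a lower semicomputable
semimeasure $Q$. We did not need that form, but it follows from the
same construction. Compute $N_i$ with $(1-p_i)^{N_i}\le p_i$, and let
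the machine also hang when the first $N_i$ calls of some $\varphi_i$
all get tails. It now hangs with probability less than $\epsilon$, and
every run that does not hang has a generic output. Let $Q(x)$ be the
probability that the output extends $x$; then
$\bar Q(E_Q)>1-\epsilon$. Given $\theta\in E_Q$, choose for each $n$ a
sequence of tosses whose output extends $\theta^n$, and take a limit
point of these sequences. Up to any fixed stage, the limit run
coincides with chosen runs for arbitrarily large $n$. Hence it does
not hang, and its output is $\theta$. Thus $E_Q\subseteq\mathcal N$.

\end{document}
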